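\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\seq}[1]{[\![#1]\!]}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}

\title{Short Proofs of the Lower Bound and the Near-Optimal Rate\\ for Bilevel Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bilevel empirical risk minimization, the outer and inner objectives are averages of $m$ and $n$ functions. Dagr\'eou, Moreau, Vaiter and Ablin stated that linear bilevel algorithms need $\Omega(m^{1/2}\varepsilon^{-1})$ oracle calls to reach an $\varepsilon$-stationary point, and that $\calO((n+m)^{1/2}\varepsilon^{-1}\vee(n+m))$ calls suffice for their algorithm SRBA. We give short, self-contained proofs of both theorems. The lower bound comes from one explicit function, a quadratic plus products of bump functions, and from counting nonzero coordinates. It uses no probability. The upper bound comes from one contraction estimate and the triangle inequality. It uses no Lyapunov function and needs one derivative fewer on each objective.
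\end{abstract}

\section{Introduction}

Hyperparameter selection and several other learning tasks take the form of a bilevel problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^d} h(x)=F(z^*(x),x),\qquad z^*(x)=\operatorname*{arg\,min}_{z\in\R^p}G(z,x).
\end{equation}
If $G$ is twice continuously differentiable and strongly convex in $z$, the implicit function theorem gives
\begin{align}
\nabla h(x)&=\nabla_2F(z^*(x),x)+\nabla^2_{21}G(z^*(x),x)\,v^*(x),\label{eq:grad}\\
v^*(x)&=-[\nabla^2_{11}G(z^*(x),x)]^{-1}\nabla_1F(z^*(x),x).\label{eq:v}
\end{align}
In empirical risk minimization (ERM), both objectives are finite averages,
\[
F=\frac1m\sum_{j=1}^mF_j,\qquad G=\frac1n\sum_{i=1}^nG_i,
\]
and one counts the samples that must be examined to obtain $\E\|\nabla h(x)\|^2\le\varepsilon$. \citet{D24} answer this question with two theorems. Their Theorem~1 gives the rate of an algorithm called SRBA. Their Theorem~2, presented under the heading ``Main Theorem'', is a lower bound that matches this rate when $n=\calO(m)$. We show that both have elementary proofs of about a page.

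\paragraph{Contributions}
Section~\ref{sec:algo} recalls SRBA. Section~\ref{sec:upper} derives its rate without the Hessian of $F_j$ or the third derivative of $G_i$. Section~\ref{sec:lower} contains our main contribution, a new proof of the lower bound. It keeps the function class, the algorithm class and the dimension bound of the original statement. It also covers a wider range of $\varepsilon$ and gives an additional bound $\Omega(m)$. The proofs are in the appendix and rely only on textbook calculus and probability. Table~\ref{tab} compares them with earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{lp{3.9cm}p{6.9cm}}
\toprule
Upper bounds & Algorithms & Tools\\
\midrule
\citet{D24} & SRBA & Smoothness of two gap functions, proximal Polyak--\L ojasiewicz inequality, Lyapunov function\\
\citet{Chu24,Chu25} & SPABA and variants & Separate recursions for $z$, $v$ and the variances, Lyapunov function\\
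Theorem~\ref{th:upper} & SRBA & One contraction, triangle inequality\\
\midrule
Lower bounds & Algorithms & Tools\\
\midrule
\citet{D24} & Linear (but see below) & $m$ copies of the chain of \citet{C21}\\
\citet{P26} & All randomized, single-level, large $m$ & Random sign tables, mutual information, coupling\\
Theorem~\ref{th:lower} & Linear & One explicit function, counting coordinates\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs of the two bounds.}\label{tab}
\end{table}

\paragraph{Related work}
SRBA applies the SARAH/SPIDER estimator \citep{N17,F18} to the directions of \citet{D22}. \citet{Ch24} removed higher-order smoothness from the analysis of a related stochastic method. \citet{Chu24,Chu25} reached the complexity of SRBA under the assumptions used here, with other estimators. Their analysis is the closest to ours, and like them we track distances to $z^*$ and $v^*$. We differ in merging the two distances into one norm and in bounding whole trajectories. The latter is the small-gain method of control theory, used in optimization by \citet{Ne17}. Unsquared error bounds for single-loop bilevel methods also appear in \citet{Z26}. Our variance and descent estimates are the usual ones \citep{N17,F18,L21}.

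The lower bound of \citet{D24} adapts the instance of \citet{ZG19} and imports its properties from \citet{C21}. As printed, that argument does not produce the factor $m^{1/2}$. Their Appendix~B.2 takes chains of length $T=\Delta L^F_1\sqrt\alpha/(1760m\varepsilon)$ with $\alpha\le1$, so the final count $mT/2$ is at most $\Delta L^F_1/(3520\varepsilon)$. Indeed, the instance of Zhou and Gu gives $m^{1/2}$ under smoothness in mean square, whereas the theorem requires each $F_j$ to be $L^F_1$-smooth.

In the single-level case, this gap was closed by \citet{P26}. Their construction was extended to higher orders by \citet{W26}, and their bound was transferred to bilevel problems by \citet{ZN26}. Our instance has the same architecture as theirs: it is a chain of blocks joined by smooth gates, each block costs $\Omega(m)$ calls, and each component is $\calO(m^{1/2})$-smooth. The difference is that we use coordinate vectors in place of random tables, and a gate that is radial about the minimizer of a quadratic. The first choice reduces the information argument to counting, and the second reduces the gradient bound to one identity. Their theorem applies to algorithms with no span restriction. That generality is not part of the theorem of \citet{D24}, and we do not recover it.

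Chain constructions are classical \citep{Nes18}, and inspecting the first unfinished position is an idea of \citet{C20}. Decoupled inner problems were used for bilevel lower bounds by \citet{Ch25}.

\paragraph{Notation}
We write $\|\cdot\|$ for Euclidean and operator norms, $[m]=\{1,\dots,m\}$ and $a\vee b=\max(a,b)$. Subscripts $1$ and $2$ on $\nabla$ refer to $z$ and $x$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The projection onto a closed convex set $\Gamma$ is $\Pi_\Gamma$.

\section{SRBA for Bilevel Empirical Risk Minimization}\label{sec:algo}

\subsection{Assumptions}

\begin{assumption}\label{a:F}
Each $F_j$ is $L^F_1$-smooth, $\|\nabla_1F(z^*(x),x)\|\le L^F_0$ for all $x$, and $\inf h>-\infty$.
\end{assumption}

\begin{assumption}\label{a:G}
Each $G_i$ is $L^G_1$-smooth and has an $L^G_2$-Lipschitz Hessian. For all $x$, $G(\cdot,x)$ is $\mu$-strongly convex.
\end{assumption}

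Let $\Gamma\subset\R^p$ be the closed ball with center $0$ and radius $R=L^F_0/\mu$. By \eqref{eq:v}, it contains every $v^*(x)$. We set
\[
L=L^F_1+2L^G_1+L^G_2R,\qquad \kappa=L/\mu\ge1.
\]

\subsection{Hypergradient Approximation}

Write $y=(z,v)$, $u=(y,x)$ and $y^*(x)=(z^*(x),v^*(x))$. One oracle call with indices $(i,j)$ provides the sampled direction
\begin{equation}\label{eq:D}
D_{ij}(u)=\bigl(\nabla_1G_i,\ \ \nabla^2_{11}G_i\,v+\nabla_1F_j,\ \ \nabla^2_{21}G_i\,v+\nabla_2F_j\bigr),
\end{equation}
where all derivatives are taken at $(z,x)$. Let $D=(D_z,D_v,D_x)$ be the average of the $D_{ij}$, and let $D_y=(D_z,D_v)$.

\begin{proposition}\label{p:lip}
The maps $D_{ij}$ and $D$ are $L$-Lipschitz on $\R^p\times\Gamma\times\R^d$. Moreover, $D(y^*(x),x)=(0,0,\nabla h(x))$ for all $x$.
\end{proposition}

\subsection{The Algorithm}

SRBA takes step sizes $\rho,\gamma>0$, a period $q$, a number of periods $T$, and a point $u^0$ with $v^0\in\Gamma$. We number its steps consecutively. For $t=0,\dots,Tq-1$, it computes
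\[
g^t=(g^t_z,g^t_v,g^t_x)=
\begin{cases}
D(u^t)&\text{if $q$ divides $t$},\\
g^{t-1}+D_{ij}(u^t)-D_{ij}(u^{t-1})&\text{otherwise},
\end{cases}
\]
where $(i,j)$ is a fresh uniform sample from $[n]\times[m]$. It then sets
\[
z^{t+1}=z^t-\rho g^t_z,\qquad v^{t+1}=\Pi_\Gamma(v^t-\rho g^t_v),\qquad x^{t+1}=x^t-\gamma g^t_x.
\]
The conditions $v^0\in\Gamma$ and $\inf h>-\infty$ are used tacitly in the proof of \citet{D24}. All our other assumptions follow from theirs.

\section{Theoretical Analysis of SRBA}\label{sec:upper}

A random point $x$ is \emph{$\varepsilon$-stationary} if $\E\|\nabla h(x)\|^2\le\varepsilon$. We measure a random sequence $w=(w^t)$ by the $L^2$ norm
\[
\seq{w}=\Bigl(\sum_{t=0}^{Tq-1}\E\|w^t\|^2\Bigr)^{1/2}.
\]
A run has finitely many possible outcomes, so all such norms below are finite. There are two errors to control: that of $g^t$ as an estimate of $D(u^t)$, and that of $y^t$ as an estimate of $y^*(x^t)$.

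\subsection{Error of the Estimated Directions}

\begin{proposition}\label{p:mse}
Let $e^t=g^t-D(u^t)$ and $g_y=(g_z,g_v)$. Then $\seq{e}\le L\sqrt q\,\bigl(\rho\seq{g_y}+\gamma\seq{g_x}\bigr)$.
\end{proposition}

\subsection{Fundamental Lemmas}

An error in $z$ perturbs the update of $v$, but not conversely. Giving more weight to $z$ therefore makes the joint update contract. We use the norm
\[
|y|=2\kappa\|z\|+\|v\|,\qquad\text{for which}\qquad\|y\|\le|y|\le3\kappa\|y\|.
\]

\begin{lemma}[Contraction]\label{l:contr}
For $0<\rho\le1/L$, $y\in\R^p\times\Gamma$ and $x\in\R^d$,
\begin{equation}\label{eq:contr}
|y-\rho D_y(y,x)-y^*(x)|\le(1-\rho\mu/2)\,|y-y^*(x)|.
\end{equation}
Consequently, $|y^*(x')-y^*(x)|\le6\kappa^2\|x'-x\|$ for all $x,x'$, and $h$ is $7\kappa^2L$-smooth.
\end{lemma}

Summing a geometric series turns this one-step estimate into a bound on the trajectory.

\begin{lemma}[Tracking]\label{l:track}
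Let $\rho\le1/L$, $\delta^t=|y^t-y^*(x^t)|$ and $B=L\delta^0\sqrt{2/(\rho\mu)}$. Then
\[
L\seq{\delta}\le B+6\kappa^2\seq{e}+12\kappa^3\frac\gamma\rho\seq{g_x}.
\]
\end{lemma}

\subsection{Complexity Analysis}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{a:F} and~\ref{a:G}, let $\rho\le1/(14\kappa^2L\sqrt q)$ and $\gamma\le\rho/(50\kappa^3)$. Then
\[
\frac1{Tq}\sum_{t=0}^{Tq-1}\E\|\nabla h(x^t)\|^2\le\frac{C_0}{Tq\gamma},
\qquad C_0=2\bigl(h(x^0)-\inf h\bigr)+3L\|y^0-y^*(x^0)\|^2.
\]
\end{theorem}

The proof substitutes Proposition~\ref{p:mse} into Lemma~\ref{l:track}. This bounds the total error by $2B+\frac12\seq{g_x}$, and the descent inequality for $h$ absorbs the second term. As in Theorem~1 of \citet{D24}, the step sizes may be of order $q^{-1/2}$ and their ratio may be constant. The values of our thresholds differ from theirs, and we have not optimized the powers of $\kappa$.

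\begin{corollary}\label{c:upper}
Take $q=n+m$ and the largest step sizes allowed by Theorem~\ref{th:upper}. After $\calO((n+m)^{1/2}\varepsilon^{-1}\vee(n+m))$ oracle calls, a uniformly chosen iterate of SRBA is $\varepsilon$-stationary.
\end{corollary}

\section{Lower Bound for Bilevel ERM}\label{sec:lower}

\paragraph{Function and Algorithm Classes}
Both classes are those of \citet{D24}.

\begin{definition}
The class $\mathcal C^{L^F_1,\mu}$ consists of the families $((F_j)_{j\in[m]},(G_i)_{i\in[n]})$ on $\R^p\times\R^d$ in which every $F_j$ is $L^F_1$-smooth and every $G_i$ is twice differentiable and $\mu$-strongly convex.
\end{definition}

\begin{definition}\label{d:alg}
A \emph{linear bilevel algorithm} starts from a given $u^0$ and maps each instance to a possibly random sequence $(u^t,i_t,j_t)_{t\ge0}$. Each of $z^{t+1}-z^0$, $v^{t+1}-v^0$ and $x^{t+1}-x^0$ must lie in the span of the corresponding components of $D_{i_0j_0}(u^0),\dots,D_{i_tj_t}(u^t)$.
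\end{definition}

Thus $x^t$ is a point available after $t$ oracle calls. The indices may depend on the instance in any way.

\paragraph{Main Theorem}
The bound holds for every realization of the algorithm.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $n,m,p\ge1$, let $L^F_1,\mu,\Delta>0$, and let $0<\varepsilon\le\Delta L^F_1/8$. Put
\[
N=m\vee\frac{\sqrt m\,\Delta L^F_1}{\varepsilon}.
\]
There is a dimension $d\le N$ such that, for every starting point, some instance in $\mathcal C^{L^F_1,\mu}$ has $h(x^0)-\inf h\le\Delta$ and forces every run of every linear bilevel algorithm to satisfy
\[
\|\nabla h(x^t)\|^2>\varepsilon\qquad\text{for all }t<cN.
\]
In particular, reaching an $\varepsilon$-stationary point takes at least $cN$ oracle calls.
\end{theorem}

Theorem~2 of \citet{D24} is the case $\varepsilon\le\Delta L^F_1/(10^3m)$, in which $N=\sqrt m\,\Delta L^F_1/\varepsilon$.

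We now describe the instance. Fix a nonincreasing $C^\infty$ function $\psi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Define the bump $b(w)=\psi(\|w\|^2)$ on $\R^m$. Let $a_j\in\R^m$ be $\sqrt m$ times the $j$th coordinate vector. The average of the $a_j$ is the unit vector $a=m^{-1/2}(1,\dots,1)$. For $x=(x_1,\dots,x_K)\in(\R^m)^K$, set
\begin{equation}\label{eq:f}
\boxed{\;f_j(x)=\frac12\sum_{k=1}^K\|x_k-a_j\|^2+\sum_{k=2}^K\bigl(1-b(x_{k-1}-a)\bigr)\,b(x_k)\,\bigl(1+\langle a_j,x_k\rangle\bigr)\;}
\end{equation}
and $f=\frac1m\sum_jf_j$. We call the term of index $k$ in the second sum \emph{link $k$}.

While $x_{k-1}$ is far from $a$, link $k$ cancels the gradient of the quadratic at $x_k=0$, so block $k$ stays at zero. Bringing $x_{k-1}$ near $a$ requires half of its coordinates, and each call supplies at most one.

\begin{proposition}\label{p:hard}
There is an absolute constant $\ell\ge1$ such that the following hold for all $m,K\ge1$.
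\begin{enumerate}
\item Each $f_j$ is $\ell\sqrt m$-smooth, and is $1$-smooth if $K=1$.
\item $f(0)-\inf f\le2K$.
\item If $\|x_K-a\|>\frac12$, then $\|\nabla f(x)\|>\frac12$.
\item Let $j_0,j_1,\dots$ be any indices, let $x^0=0$, and let $x^{t+1}\in\Span\{\nabla f_{j_s}(x^s):s\le t\}$ for all $t$. Then $\|x^t_K-a\|>\frac12$ for all $t<Km/2$.
\end{enumerate}
\end{proposition}

Theorem~\ref{th:lower} follows by rescaling. The rescaled instance satisfies Assumptions~\ref{a:F} and~\ref{a:G} with $L^F_0=L^G_2=0$ and $L^G_1=\mu$, and it has $C_0\le2\Delta$ when $y^0=0$. Corollary~\ref{c:upper} and Theorem~\ref{th:lower} therefore apply to a common class of problems. For fixed regularity constants, they match when $n=\calO(m)$.

\section{Conclusion}

We have reproved both complexity bounds of \citet{D24}. The rate of SRBA follows from the contraction \eqref{eq:contr}, and the lower bound follows from four elementary properties of the function \eqref{eq:f}. We have not addressed the optimal dependence on $\kappa$, nor lower bounds in $n$ when $n$ is much larger than $m$.

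\appendix

\bigskip\noindent
Appendix~\ref{app:upper} proves the upper bound and Appendix~\ref{app:lower} proves the lower bound. They can be read independently.

\section{Convergence analysis of SRBA}\label{app:upper}

\subsection{Proof of Proposition~\ref{p:lip}}

The first component of \eqref{eq:D} is $L^G_1$-Lipschitz. The other two together form the vector $\nabla^2G_i(z,x)\binom v0+\nabla F_j(z,x)$, which is $(L^G_1+L^G_2R+L^F_1)$-Lipschitz on the set where $\|v\|\le R$. Adding these constants gives $L$, and averaging preserves the bound. The value of $D(y^*(x),x)$ follows from $\nabla_1G(z^*(x),x)=0$, \eqref{eq:v} and \eqref{eq:grad}. \qed

\subsection{Proof of Proposition~\ref{p:mse}}

If $q$ divides $t$, then $e^t=0$. Otherwise, $e^t-e^{t-1}$ is the vector $D_{ij}(u^t)-D_{ij}(u^{t-1})$ minus its conditional mean given the past. By Proposition~\ref{p:lip},
\[
\E\|e^t\|^2\le\E\|e^{t-1}\|^2+L^2\,\E\|u^t-u^{t-1}\|^2.
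\]
Unroll this to the start of the period and sum over $t$. Each increment is counted at most $q$ times, so $\seq{e}^2\le qL^2\sum_{t<Tq}\E\|u^{t+1}-u^t\|^2$. Since $v^t\in\Gamma$ and $\Pi_\Gamma$ is nonexpansive, $\|u^{t+1}-u^t\|\le\rho\|g^t_y\|+\gamma\|g^t_x\|$. The triangle inequality for $\seq{\cdot}$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{l:contr}}

Write $(z^*,v^*)=y^*(x)$. Let $H=\nabla^2_{11}G(z,x)$, and let $\bar H$ be the average of $\nabla^2_{11}G(\cdot,x)$ over the segment $[z^*,z]$. Then
\[
D_z(y,x)=\bar H(z-z^*),\qquad D_v(y,x)=H(v-v^*)+D_v(z,v^*,x).
\]
Both matrices are symmetric with spectrum in $[\mu,L]$, and $\|D_v(z,v^*,x)\|\le L\|z-z^*\|$ by Proposition~\ref{p:lip}. The left side of \eqref{eq:contr} is therefore at most
\[
\bigl(2\kappa(1-\rho\mu)+\rho L\bigr)\|z-z^*\|+(1-\rho\mu)\|v-v^*\|.
\]
The first coefficient equals $2\kappa(1-\rho\mu/2)$, which proves \eqref{eq:contr}.

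Now take $y=y^*(x')$, so that $D_y(y,x')=0$. By \eqref{eq:contr} and the triangle inequality,
\[
\frac\mu2|y-y^*(x)|\le|D_y(y,x)|=|D_y(y,x)-D_y(y,x')|\le3\kappa L\|x-x'\|.
\]
This is the bound on $y^*$. Finally, $\nabla h(x)=D_x(y^*(x),x)$ is Lipschitz with constant $L(6\kappa^2+1)\le7\kappa^2L$. \qed

\subsection{Proof of Lemma~\ref{l:track}}

Put $\theta=1-\rho\mu/2$. Projecting onto $\Gamma$ does not increase the distance to $v^*(x^t)$, so Lemma~\ref{l:contr} gives
\[
\delta^{t+1}\le|y^t-\rho g^t_y-y^*(x^t)|+|y^*(x^t)-y^*(x^{t+1})|\le\theta\delta^t+w^t,
\]
where $w^t=3\kappa\rho\|e^t\|+6\kappa^2\gamma\|g^t_x\|$. Hence $\delta^t\le\theta^t\delta^0+\sum_{s\ge1}\theta^{s-1}w^{t-s}$, with $w^t=0$ for $t<0$. Delaying $w$ does not increase $\seq{w}$, and $\sum_{s\ge0}\theta^{2s}\le\sum_{s\ge0}\theta^s=2/(\rho\mu)$. The triangle inequality yields
\[
\seq{\delta}\le\delta^0\sqrt{\frac2{\rho\mu}}+\frac2{\rho\mu}\bigl(3\kappa\rho\seq{e}+6\kappa^2\gamma\seq{g_x}\bigr).
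\]
Multiplying by $L$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{th:upper} and Corollary~\ref{c:upper}}

Let $M=L\seq{\delta}+\seq{e}$ and $X=\frac\gamma\rho\seq{g_x}$. By Proposition~\ref{p:lip}, $\|g^t-(0,0,\nabla h(x^t))\|\le L\delta^t+\|e^t\|$. Therefore
\begin{equation}\label{eq:M}
\seq{g_y}\le M\qquad\text{and}\qquad\seq{g_x-\nabla h(x)}\le M.
\end{equation}
Proposition~\ref{p:mse} and the condition on $\rho$ then give $7\kappa^2\seq{e}\le\frac12(M+X)$. By Lemma~\ref{l:track},
\[
M\le B+7\kappa^2\seq{e}+12\kappa^3X\le B+\tfrac12M+\tfrac{25}2\kappa^3X.
\]
With the condition on $\gamma$, this becomes $M\le2B+\frac12\seq{g_x}$, and so
\begin{equation}\label{eq:M2}
M^2\le8B^2+\tfrac12\seq{g_x}^2.
\end{equation}

The function $h$ is $7\kappa^2L$-smooth and $7\kappa^2L\gamma\le\frac12$. Thus
\begin{align*}
h(x^{t+1})-h(x^t)&\le-\gamma\langle\nabla h(x^t),g^t_x\rangle+\tfrac\gamma4\|g^t_x\|^2\\
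&=\tfrac\gamma2\Bigl(\|g^t_x-\nabla h(x^t)\|^2-\|\nabla h(x^t)\|^2-\tfrac12\|g^t_x\|^2\Bigr).
\end{align*}
Sum over $t$, take expectations, and apply \eqref{eq:M} and \eqref{eq:M2}. The terms in $\seq{g_x}^2$ cancel, leaving
\[
\gamma\seq{\nabla h(x)}^2\le2\bigl(h(x^0)-\inf h\bigr)+8\gamma B^2.
\]
Finally, $8\gamma B^2=16\kappa L\frac\gamma\rho(\delta^0)^2\le3L\|y^0-y^*(x^0)\|^2$, because $\gamma/\rho\le1/(50\kappa^3)$ and $\delta^0\le3\kappa\|y^0-y^*(x^0)\|$. This proves the theorem.

For the corollary, we have $\gamma^{-1}=700\kappa^5L\sqrt q$, and one period costs at most $n+m+2(q-1)\le3q$ calls. Taking $T=1+\lfloor C_0/(q\gamma\varepsilon)\rfloor$ gives an $\varepsilon$-stationary point within $3q+3C_0/(\gamma\varepsilon)$ calls. \qed

\section{Lower bound for bilevel problems (proof of Theorem~\ref{th:lower})}\label{app:lower}

\subsection{Proof of Proposition~\ref{p:hard}}

\paragraph{1. Smoothness.}
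The quadratic part of \eqref{eq:f} has Hessian $I$, which settles the case $K=1$. The derivatives
\[
\nabla b(w)=2\psi'(\|w\|^2)w,\qquad\nabla^2b(w)=2\psi'(\|w\|^2)I+4\psi''(\|w\|^2)ww^\top
\]
vanish outside the unit ball, so they are bounded by an absolute constant $C\ge1$. Link $k$ vanishes where $\|x_k\|>1$. Where $\|x_k\|\le1$, its three factors and their first two derivatives are bounded by $C$, $C$ and $2\sqrt m$ respectively. By the product rule, its Hessian has norm at most $18C^2\sqrt m$. Each block occurs in at most two links, so $\|\nabla^2f_j\|\le1+36C^2\sqrt m$. We take $\ell=37C^2$.

\paragraph{2. Initial gap.}
Averaging \eqref{eq:f} gives, up to an additive constant,
\begin{equation}\label{eq:mean}
f(x)=\frac12\sum_{k=1}^K\|x_k-a\|^2+\sum_{k=2}^K\bigl(1-b(x_{k-1}-a)\bigr)\,\omega(x_k),\qquad\omega(w)=b(w)\bigl(1+\langle a,w\rangle\bigr).
\end{equation}
We have $\omega\ge0$, because $\|a\|=1$ and $b$ vanishes outside the unit ball. So the expression \eqref{eq:mean} for $f$ is nonnegative. At $x=0$ it equals $K/2+K-1\le2K$.

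\paragraph{3. Large gradient.}
Let $k$ be the first index with $\|x_k-a\|>\frac12$. If $k\ge2$, then $b(x_{k-1}-a)=1$, so link $k$ is zero for every value of $x_k$. With the convention $\omega(x_{K+1})=0$, differentiating \eqref{eq:mean} gives
\[
\nabla_{x_k}f(x)=\Bigl(1-2\psi'(\|x_k-a\|^2)\,\omega(x_{k+1})\Bigr)(x_k-a).
\]
The scalar factor is at least $1$, since $\psi'\le0\le\omega$. Hence $\|\nabla f(x)\|\ge\|x_k-a\|>\frac12$.

\paragraph{4. Slow progress.}
Let $r=\lceil m/2\rceil$. For $0\le t<Kr$, write $t=(k-1)r+s$ with $0\le s<r$, and define the subspace
\[
E_t=\bigl\{x:\ x_k\in\Span\{a_{j_{t-s}},\dots,a_{j_{t-1}}\},\ \ x_l=0\text{ for all }l>k\bigr\}.
\]
The span is $\{0\}$ when $s=0$, and the blocks before $k$ are unconstrained. These subspaces increase with $t$, and $E_0=\{0\}$.

Let $x\in E_t$. Each block $x_l$ with $l\ge k$ has at most $s<m/2$ nonzero coordinates. Each zero coordinate contributes $1/m$ to $\|x_l-a\|^2$, so
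\begin{equation}\label{eq:far}
\|x_l-a\|^2>\tfrac12\qquad\text{for all }l\ge k.
\end{equation}
For $l>k$, it follows from \eqref{eq:far} and $x_l=0$ that link $l$ equals $1+\langle a_j,x_l\rangle$ in a neighborhood of $x$. Therefore
\[
\nabla_{x_l}f_j(x)=-a_j+a_j=0\qquad\text{for all }l>k.
\]
In that neighborhood, $x_k$ enters $f_j$ only through its quadratic term and link $k$, hence only through $\|x_k\|^2$ and $\langle a_j,x_k\rangle$. Thus $\nabla_{x_k}f_j(x)\in\Span\{x_k,a_j\}$.

We have shown that $\nabla f_{j_t}$ maps $E_t$ into $E_{t+1}$ whenever $t+1<Kr$. By induction, $x^t\in E_t$ for all $t<Kr$. Since $Kr\ge Km/2$, the claim follows from \eqref{eq:far} with $l=K$. \qed

\subsection{Main proof}

Let $Q=\Delta L^F_1/(8\varepsilon)\ge1$. If $Q\ge\ell\sqrt m$, set $\lambda=\ell\sqrt m$ and $K=\lfloor Q/\lambda\rfloor$. Otherwise, set $\lambda=K=1$. In both cases each $f_j$ is $\lambda$-smooth and $K\lambda\le Q$. Moreover, the dimension $d=Km$ satisfies
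\[
\frac N{16\ell}\le m\vee\frac{\sqrt m\,Q}{2\ell}\le d\le N.
\]
With $\beta=2\lambda\sqrt\varepsilon/L^F_1$, define on $\R^p\times\R^d$
\[
F_j(z,x)=\frac{4\lambda\varepsilon}{L^F_1}\,f_j\Bigl(\frac{x-x^0}\beta\Bigr),\qquad G_i(z,x)=\frac\mu2\bigl(\|z\|^2+\|x\|^2\bigr).
\]
Each $F_j$ is smooth with constant $4\lambda^2\varepsilon/(L^F_1\beta^2)=L^F_1$, so the instance belongs to $\mathcal C^{L^F_1,\mu}$. Its value function is $h(x)=\frac{4\lambda\varepsilon}{L^F_1}f(\frac{x-x^0}\beta)$. Part~2 of Proposition~\ref{p:hard} gives $h(x^0)-\inf h\le8K\lambda\varepsilon/L^F_1\le\Delta$.

Fix any run of a linear bilevel algorithm and put $\bar x^t=(x^t-x^0)/\beta$. Since $\nabla^2_{21}G_i=0$, the last component of $D_{i_tj_t}(u^t)$ is $2\sqrt\varepsilon\,\nabla f_{j_t}(\bar x^t)$. By Definition~\ref{d:alg}, the sequence $(\bar x^t)$ satisfies the hypothesis of part~4. Parts~3 and~4 then give
\[
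\|\nabla h(x^t)\|^2=4\varepsilon\|\nabla f(\bar x^t)\|^2>\varepsilon\qquad\text{for all }t<d/2.
\]
This proves the theorem with $c=1/(32\ell)$. \qed

\paragraph{Remark.}
The decoupled inner function allows $p$ to be arbitrary. The proof also works with the coupling chosen by \citet{D24}. Take $p=d$, $u^0=0$, $G_i(z,x)=\frac\mu2\|z-x\|^2$, and $F_j(z,x)=\frac{4\lambda\varepsilon}{L^F_1}f_j(z/\beta)$. Then $h$ is unchanged, and
\[
D_{ij}(u)=\bigl(\mu(z-x),\ \ \mu v+2\sqrt\varepsilon\,\nabla f_j(z/\beta),\ \ -\mu v\bigr).
\]
The induction of part~4 keeps $z^t$, $v^t$ and $x^t$ in $E_t$, which gives the same bound.

\end{document}
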